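\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\pfof}[1]{\medskip\noindent\textbf{\emph{The proof of #1.}} }

\begin{document}
\begin{frontmatter}
\title{Efficient quantile regression with nonignorable missing covariates, with or without a model for the missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the semiparametric efficiency bound for linear quantile regression when the missingness of a covariate may depend on its own value but is conditionally independent of the response, and we construct an estimator that attains the bound. We do so both with and without a parametric model for the probability of missingness. With such a model, the new estimator is at least as efficient as the weighted empirical likelihood estimator of Yuan and Dong (2017), whatever working regression the latter uses. For a categorical missing covariate the improvement is, under mild conditions, strict in every direction, and the ratio of the variances can be arbitrarily large. In that case the incomplete observations also improve on optimally weighted complete-case analysis when no missingness model is specified.
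\end{abstract}
\end{frontmatter}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978; Koenker, 2005) relates a chosen quantile of a response to covariates, some of which often go unreported in survey and health data. Write $Y$ for the response, $Z$ for the covariates recorded on every subject, and $X$ for those recorded only when an indicator $\delta$ equals one. Put $W=(1,X^T,Z^T)^T\in\mathbb R^p$ and $V=(Y,Z)$. For a fixed $\tau\in(0,1)$, the model is
\begin{equation}\label{model}
P(Y<W^T\beta^*\mid W)=\tau,\qquad \beta^*=(\beta_0^*,\beta_1^{*T},\beta_2^{*T})^T .
\end{equation}
The data are $n$ independent copies of $O=(\delta,\delta X,V)$. The complete-case analysis (CCA) estimator minimizes $\sum_i\delta_i\rho_\tau(Y_i-W_i^T\beta)$, with $\rho_\tau(u)=u\{\tau-I(u<0)\}$.

If missingness depends only on observed variables, the complete cases can be reweighted (Sherwood et al., 2013; Liu and Yuan, 2016). We study instead the nonignorable mechanism
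\begin{equation}\label{miss}
Y\perp\delta\mid X,Z,
\end{equation}
under which CCA is consistent (Little and Zhang, 2011). To make use of the incomplete cases in mean regression, Bartlett et al.\ (2014) added a parametric model
\begin{equation}\label{pimodel}
P(\delta=1\mid V)=\pi(V,\gamma^*)
\end{equation}
and augmented the CCA equations with multiples of $\delta-\pi(V,\gamma)$. Xie and Zhang (2017) gave an empirical likelihood version, and Che et al.\ (2020) allowed other features of the data distribution to be modelled. For quantile regression, Yuan and Dong (2017, Theorem 2.2) proved under (\ref{model})--(\ref{pimodel}) that an empirical likelihood weighted (ELW) estimator is asymptotically normal, with a variance $\Sigma_{ELW}$ no larger than the CCA variance $\Sigma_C$. They call the estimator semiparametrically efficient, but their argument concerns only the finite list of moment equations from which it is built.

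In this paper, we find the efficiency bound of the model itself and attain it. Our results strengthen their theorem in three ways.
\begin{enumerate}
\item Under their conditions, we give one estimator whose variance is at most $\Sigma_{ELW}$ for all working regressions simultaneously.
\item Assumption (\ref{miss}) restricts the observed data in a further way, which the ELW estimator ignores. Under additional regularity conditions, using this restriction gives an estimator that attains the bound for (\ref{model})--(\ref{pimodel}). The gain over $\Sigma_{ELW}$ can be an arbitrarily large factor.
\item The same construction attains the bound for (\ref{model})--(\ref{miss}) alone. For categorical $X$ this bound is strictly below the best complete-case variance, so (\ref{pimodel}) is not needed in order to profit from incomplete cases.
\end{enumerate}

The further restriction is the integral equation of the shadow variable literature (d'Haultf{\oe}uille, 2010; Breunig and Haan, 2021), with $Y$ as the shadow variable. It is used there for identification. Chen and Santos (2018) showed in general that efficiency can be gained from such an equation when its operator lacks a dense range. With categorical $X$ and no $Z$, the incomplete cases are an unlabelled sample from a mixture, as in Hall and Titterington (1985), Qin (1999) and Tian et al.\ (2023). General bounds are known for conditional moment restrictions with unknown functions and nested conditioning sets (Ai and Chen, 2012), and with finite-dimensional parameters and non-nested sets (Hristache and Patilea, 2011). Our problem has both an unknown function and non-nested sets.

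The estimator draws on kernel moment methods (Bennett and Kallus, 2023), minimax balancing (Hirshberg and Wager, 2021), cross-fitting with a separate fold for each nuisance (Newey and Robins, 2018), and tuning by an estimated degree of ill-posedness (Horowitz, 2014). Inference with an ill-posed nuisance function commonly rests on a source condition, on either the function or the target; see Bennett et al.\ (2022). We need no such condition and no convergence rate for the nuisance function.

Section 2 presents the estimator and the bound, Section 3 measures the gain, and Section 4 concludes. The proofs of the general results are collected in the Appendix.

\section{The efficient estimation}

Write $e=P(\delta=1\mid W)$, $h^*=1/e$, $\pi=P(\delta=1\mid V)$ and $\psi=I(Y<W^T\beta^*)-\tau$. Let $f(y\mid W)$ be the conditional density of $Y$, and let $f_0=f(W^T\beta^*\mid W)$. A dot on $\pi$ denotes differentiation in $\gamma$, at $\gamma^*$ unless another value is shown. The $L_2$ norm is $\|\cdot\|$. For $\theta=(\beta,\gamma,h)$, define
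\[
r_1(\beta)=\delta\{I(Y<W^T\beta)-\tau\},\quad r_2(\gamma)=\delta-\pi(V,\gamma),\quad r_3(h)=\delta h(W)-1 .
\]
We omit the argument at the true value. The model gives three restrictions,
\[
E(r_1\mid W)=0,\qquad E(r_2\mid V)=0,\qquad E(r_3\mid V)=0 .
\]
Only the second relies on (\ref{pimodel}). The third will be used only when $e$ is bounded away from zero. The label $S\in\{1,12,13,123\}$ lists the restrictions in use.

An instrument is a triple $\xi=(a(W),b(V),c(V))$, with $b=0$ if $2\notin S$ and $c=0$ if $3\notin S$. Let $\LL_S$ be the Hilbert space of instruments with norm $\|\xi\|_{\LL}^2=E\{\delta a^2+\pi(1-\pi)b^2+c^2\}$. Define
\begin{gather*}
R_\theta\xi=a\,r_1(\beta)+b\,r_2(\gamma)+c\,r_3(h),\qquad
L\xi=\big(E(\delta f_0aW),\,E(b\dot\pi)\big),\\
\NN=\{c\in L_2(V):E(c\mid W)=0\},\qquad
\Xi_S(t)=\{\xi\in\LL_S:L\xi=(t,0),\ c\in\NN\},
\end{gather*}
for $t\in\mathbb R^p$. The second block of $L$ is dropped if $2\notin S$, and $R$ denotes $R_\theta$ at the true value.

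Let $F=E(\delta f_0WW^T)$ and $\varphi_C=F^{-1}Wr_1$, so that $\Sigma_C=E(\varphi_C\varphi_C^T)$. Let $\KK_S$ be the closure of $\{R\xi:\xi\in\Xi_S(0)\}$. Let $\varphi_S$ be the residual of $\varphi_C$ after projecting each coordinate on $\KK_S$, and put $\Sigma_S=E(\varphi_S\varphi_S^T)$. Since $(t^TF^{-1}W,0,0)\in\Xi_S(t)$,
\begin{equation}\label{bound}
t^T\Sigma_St=\inf_{\xi\in\Xi_S(t)}\|R\xi\|^2 .
\end{equation}
In particular, $\Sigma_1=\tau(1-\tau)\{E(\delta f_0^2WW^T)\}^{-1}$ is the variance of optimally weighted CCA (Newey and Powell, 1990).

The estimator solves a sample version of (\ref{bound}). Let $\HH$ and $\GG$ be separable reproducing kernel Hilbert spaces of functions of $W$ and of $V$. We require measurable kernels bounded by one, and density in $L_2(W)$ and $L_2(V)$. Mat\'ern kernels qualify for every distribution. Choose $\lambda=\lambda_n\to0$ with $n\lambda^2\to\infty$. Split the sample into three equal folds, discarding at most two observations, and let $\PP_k$ denote the average over fold $k$. Define $A_k:\HH\to\GG$ and $\mu_k\in\GG$ by
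\[
\langle A_ku,c\rangle_\GG=\PP_k(\delta uc),\qquad \langle\mu_k,c\rangle_\GG=\PP_kc .
\]
A star on an operator denotes its adjoint. Below, anything belonging to a restriction outside $S$ is left out.

\emph{Fold 1.} Compute the CCA estimator $\tilde\beta$, the binomial maximum likelihood estimator $\tilde\gamma$, and
\begin{align*}
\tilde h&=\arg\min_{h\in\HH}\big\{\|A_1h-\mu_1\|_\GG^2+\lambda\|h\|_\HH^2\big\},\\
\omega&=\lambda+\sup_{0\ne u\in\HH}\frac{\PP_1(\delta u^2)}{\|u\|_\HH^2+\lambda^{-1}\|A_1u\|_\GG^2}.
\end{align*}
The number $\omega$ measures how poorly the data determine $h^*$. Write $\tilde R$ for $R_\theta$ at $(\tilde\beta,\tilde\gamma,\tilde h)$.

\emph{Fold 2.} Put $\hat f=I(|Y-W^T\tilde\beta|\le\lambda)/(2\lambda)$ and $\hat L\xi=\big(\PP_2(\delta\hat faW),\PP_2\{b\dot\pi(V,\tilde\gamma)\}\big)$. For the $j$th coordinate vector $t$, let $\hat\xi_j$ minimize
\begin{equation}\label{Q}
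Q(\xi)=\PP_2(\tilde R\xi)^2+\lambda\big(\|a\|_\HH^2+\|b\|_\GG^2\big)+\omega\|c\|_\GG^2+n\|A_2^*c\|_\HH^2
\end{equation}
subject to $\hat L\xi=(t,0)$, with $\hat\xi_j=0$ if this is infeasible. Put $\hat\varphi=(\tilde R\hat\xi_1,\dots,\tilde R\hat\xi_p)^T$.

\emph{Fold 3.} Compute $\tilde\beta-\PP_3\hat\varphi$ and $\PP_3(\hat\varphi\hat\varphi^T)$. Their averages over the three cyclic rotations of the folds are the estimators $\hat\beta_S$ and $\hat\Sigma_S$.

By the representer theorem, $\tilde h$ and $\hat\xi_j$ solve finite linear systems, and $\omega-\lambda$ is the largest eigenvalue of a finite matrix. Our conditions are listed next, with $\kappa$ a positive constant.
\begin{enumerate}
\item[A1] (\ref{model}) and (\ref{miss}) hold, $W$ is bounded, and $E(\delta WW^T)$ is positive definite.
\item[A2] Almost surely, $f(y\mid W)$ is continuous at $y=W^T\beta^*$ and lies in $[\kappa,1/\kappa]$ for $|y-W^T\beta^*|\le\kappa$.
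\item[A3] (\ref{pimodel}) holds with $\kappa\le\pi<1$. Near $\gamma^*$, $\pi(V,\gamma)$ is twice continuously differentiable, and $|\dot\pi(V,\gamma)|^2$ and $|\ddot\pi(V,\gamma)|$ have an integrable envelope. The matrix $S_B=E[\dot\pi\dot\pi^T/\{\pi(1-\pi)\}]$ is finite and positive definite, and $\tilde\gamma-\gamma^*=O_p(n^{-1/2})$.
\item[A4] $\kappa\le e\le1-\kappa$.
\item[A5] (a) $h^*\in\HH$. (b) $\NN\cap\GG$ is $L_2$-dense in $\NN$. (c) Either $\NN=\{0\}$, or every bounded $u(W)$ with $E(u\mid V)=0$ vanishes almost surely.
\item[A6] (a) $\|a\psi+c(e-\pi)\|^2\ge\kappa(\|a\|^2+\|c\|^2)$ for all $a\in L_2(W)$ and $c\in L_2(V)$. (b) Given $Z$, the law of $(X,Y)$ has density at most $1/\kappa$ with respect to the product of its marginals, and $|\dot\pi(V,\gamma)|\le1/\kappa$ near $\gamma^*$.
\end{enumerate}

Conditions A1--A3 correspond to C1--C5 of Yuan and Dong (2017). We have written out the local behaviour of $f$ and the rate of $\tilde\gamma$, which their proofs also use. Conditions A5(a,b) concern smoothness. If the kernel of $\HH$ is a weighted sum of Mat\'ern kernels with orders decreasing to zero, then A5(a) holds as soon as $h^*$ has Sobolev smoothness above $(p-1)/2$. Condition A5(c) asks for completeness in one of the two directions, and we need not know which. Condition A6(a) says that the three restrictions are not redundant. It excludes mechanisms that do not depend on $X$.

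\begin{theorem}\label{main}
Assume A1--A2. Assume also A3 if $2\in S$, A4--A5 if $3\in S$, and A6(a) if $S=123$. Then
\begin{equation}\label{lin}
\hat\beta_S-\beta^*=-\frac1n\sum_{i=1}^n\varphi_S(O_i)+o_p(n^{-1/2}),
\end{equation}
so that $n^{1/2}(\hat\beta_S-\beta^*)\to N(0,\Sigma_S)$ in distribution. Moreover, $\hat\Sigma_S\to\Sigma_S$ in probability. If A5(b,c) are dropped, we still have $\hat\beta_S-\beta^*=O_p(n^{-1/2})$.
\end{theorem}

Let $\mathcal P_{13}$ be the set of laws of $O$ generated by (\ref{model})--(\ref{miss}), and $\mathcal P_{123}$ the set generated by (\ref{model})--(\ref{pimodel}). A submodel is a curve $P_\epsilon$ through the true law that is differentiable in quadratic mean at $\epsilon=0$, with $(\beta_\epsilon,\gamma_\epsilon)$ differentiable at zero and $e_\epsilon$ uniformly bounded away from zero. An estimator is called regular if it is regular along all submodels.

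\begin{theorem}\label{eff}
Let $S=13$ and assume A1, A2 and A4, or let $S=123$ and assume A1--A4 and A6.
\begin{enumerate}
\item[(i)] The limit law of every regular estimator of $\beta^*$ in $\mathcal P_S$ is the convolution of $N(0,\Sigma_S)$ with a probability measure.
\item[(ii)] If A5 holds, then $\hat\beta_S$ is regular, and hence efficient.
\item[(iii)] If $\NN=\{0\}$, then $\Sigma_{13}=\Sigma_1$ and $\Sigma_{123}=\Sigma_{12}$. The estimators $\hat\beta_1$ and $\hat\beta_{12}$ are then efficient in the respective models, without A5.
\end{enumerate}
\end{theorem}

By (iii), when $\NN=\{0\}$ the incomplete cases can help only through an added assumption such as (\ref{pimodel}). Section 3 shows that the opposite holds for categorical $X$.

We now compare with the ELW estimator. Let $m(V)$ be the limit of its working regression, and put
\[
U=r_2\big[m-E(m\dot\pi^T)S_B^{-1}\dot\pi/\{\pi(1-\pi)\}\big].
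\]
The matrix $\Sigma_{ELW}$ in Theorem 2.2 of Yuan and Dong (2017) is the variance of the residual of $\varphi_C$ after linear regression on $U$. For symmetric matrices, $\le$ and $<$ mean that the difference is nonnegative definite and positive definite.

\begin{corollary}\label{order}
Under A1--A3, $\Sigma_{12}\le\Sigma_{ELW}\le\Sigma_C$ for every square integrable $m$. If A4 also holds, then $\Sigma_{123}\le\Sigma_{12}$ and $\Sigma_{123}\le\Sigma_{13}\le\Sigma_1\le\Sigma_C$.
\end{corollary}

The same limit can be reached by a weighted quantile regression, if the empirical likelihood constraints of Yuan and Dong are replaced. Put $\hat F=\PP_2(\delta\hat fWW^T)$. Let $\hat g_i$ be the value of $\hat F^{-1}Wr_1(\tilde\beta)-\hat\varphi$ at $O_i$, in the rotation that places $O_i$ in fold 3.

\begin{corollary}\label{el}
Let $(\hat p_i)$ maximize $\prod_ip_i$ among probability vectors with $\sum_ip_i\hat g_i=0$. If the conditions for (\ref{lin}) hold and $\Sigma_S<\Sigma_C$, then a minimizer of $\sum_i\hat p_i\delta_i\rho_\tau(Y_i-W_i^T\beta)$ also has the expansion (\ref{lin}).
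\end{corollary}

Conditions A5 and A6(a) can be checked from elementary properties of the model.

\begin{proposition}\label{prim}
(i) If $W$ takes finitely many values and A4 holds, then A5(a,b) hold. So does A5(c), if for each $z$ the densities $f(\cdot\mid x,z)$ are linearly independent.

(ii) Let $X$ take finitely many values, each with $P(X=x\mid Z)\ge\kappa$, and let $Z$ have compact support. Suppose that, for $z$ in a neighbourhood of this support, the densities $f(\cdot\mid x,z)$ are linearly independent and have bounded derivatives in $z$ of orders $0,\dots,s$ that are continuous in $z$. If $\GG$ contains the compactly supported $C^s$ functions, then A5(b,c) hold.

(iii) Suppose that the density in A6(b) is at least $\kappa$ and that $\mathrm{Var}(e\mid Z)\ge\kappa$. Suppose also that some function $q(Z)\ge W^T\beta^*$ satisfies
\[
E\big[I\{Y>q(Z)\}(\alpha_0+\alpha_1\pi)^2\mid Z\big]\ge\kappa(\alpha_0^2+\alpha_1^2)\quad\text{for all real }\alpha_0,\alpha_1 .
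\]
Then A6(a) holds, with a smaller constant.
\end{proposition}

\section{Efficiency comparisons}

In this section $X$ is categorical. Write $q_x(z)=\beta_0^*+x^T\beta_1^*+z^T\beta_2^*$.

\begin{theorem}\label{strict}
Assume A1, A2 and A4. Let $X$ take finitely many values, on which $x\mapsto x^T\beta_1^*$ is one-to-one. For almost every $z$, let each density $f(\cdot\mid x',z)$ be continuous near each point $q_x(z)$.
\begin{enumerate}
\item[(i)] We have $\Sigma_{13}<\Sigma_1\le\Sigma_C$.
\item[(ii)] Suppose further that A3 holds, that $\pi$ and $\dot\pi$ are continuous in $y$ near those points, and that $e(W)\ne\pi\big((W^T\beta^*,Z),\gamma^*\big)$ almost surely. Then $\Sigma_{123}<\Sigma_{12}\le\Sigma_{ELW}$ for every working regression.
\end{enumerate}
\end{theorem}

Under (ii), the ELW estimator is therefore inefficient for every nonzero linear combination of the coefficients. The following example shows that the loss is unbounded.

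Take $\tau=1/2$, no $Z$, and $P(X=0)=P(X=1)=1/2$. Let $e(0)=1/2$ and $e(1)=\eta\in(0,1/2)$. On $[-1,1]$, let
\[
f(y\mid0)=\tfrac12,\qquad f(y\mid1)=\tfrac12+\tfrac14y(2-3|y|)\in[\tfrac14,\tfrac34].
\]
Both medians are zero, so $\beta^*=0$ and $f_0=1/2$. Conditions A1, A2 and A4 hold, and A5 holds by Proposition \ref{prim}(i). For the slope, $t=(0,1)^T$, the constraint $E(\delta f_0aW)=t$ forces $a(0)=-8$ and $a(1)=4/\eta$.

Here $\psi$ is a function of $Y$ alone, so $c=-4\psi$ belongs to $\NN$. With this $c$ and $b=0$, we get $R\xi=\psi\{4-16\delta(1-X)\}$, whose second moment is $12$.

Now take $c=0$ and any $b$. Put $\varrho=P(X=1\mid Y,\delta=1)$, so that $1-\varrho\ge1/(1+3\eta)$ and $E(\delta\varrho)=\eta/2$. Taking the conditional variance given $Y$ and $\delta=1$ yields
\[
\|R\xi\|^2\ge\tfrac14\{a(1)-a(0)\}^2E\{\delta\varrho(1-\varrho)\}\ge\frac{2(1+2\eta)^2}{\eta(1+3\eta)}\ge\frac2\eta .
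\]
By (\ref{bound}) and Corollary \ref{order},
\[
t^T\Sigma_{13}t\le12,\qquad t^T\Sigma_{ELW}t\ge2/\eta .
\]
The second inequality holds for every working regression and every correct model (\ref{pimodel}), while $\hat\beta_{13}$ uses no such model. The ratio of the variances is at least $1/(6\eta)$, which diverges as $\eta\to0$.

\section{Conclusions}

We have obtained the efficiency bound for quantile regression under the mechanism (\ref{miss}), with and without a parametric missingness model, together with an estimator that attains it and a consistent variance estimator. The estimator $\hat\beta_{12}$ needs only the conditions of the ELW theory and is never less efficient than ELW. The further gain from the third restriction requires the additional conditions A4--A6, which we do not claim to be minimal. All results are asymptotic at a fixed law and along its submodels. We have not studied finite-sample performance.

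\section{Appendix}

We begin with two lemmas. Throughout, $C$ is a generic constant. When applied to estimated functions, $E$ and $\|\cdot\|$ integrate over a new observation only. Put $\|\xi\|_K^2=\|a\|_\HH^2+\|b\|_\GG^2+\|c\|_\GG^2$. The kernel norms dominate the supremum norm. Under A1--A2, $\tilde\beta-\beta^*=O_p(n^{-1/2})$ (Koenker, 2005, Theorem 4.1; Yuan and Dong, 2017, Theorem 2.1).

Let $A$ and $\mu$ be the expectations of $A_k$ and $\mu_k$. Under A4, density of the kernel spaces shows that $Au=0$ if and only if $E(eu\mid V)=0$, and that $A^*c=0$ if and only if $c\in\NN$. We use two elementary facts.
\begin{enumerate}
\item[(F1)] The average of $n/3$ independent copies of a Hilbert space valued variable with second moment $M$ is within $O_p\{(M/n)^{1/2}\}$ of its mean. In particular, $A_k-A$ and $\mu_k-\mu$ have norm $O_p(n^{-1/2})$.
\item[(F2)] A weakly convergent sequence in $\HH$ or $\GG$ converges pointwise and boundedly, and hence in $L_2$. So if all elements of $\ker A$ vanish almost surely, then $\|u_k\|_\HH\le C$ and $Au_k\to0$ imply $\|u_k\|\to0$. The same holds for $A^*$.
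\end{enumerate}
We speak of Case I if all elements of $\ker A$ vanish almost surely, and of Case II otherwise. In Case II, A5(c) forces $\NN=\{0\}$.

\begin{lemma}\label{riesz}
Assume A1, with A3 if $2\in S$, A4 if $3\in S$, and A6(a) if $S=123$. Then $C^{-1}\|\xi\|_\LL\le\|R\xi\|\le C\|\xi\|_\LL$ on $\LL_S$.
\end{lemma}

\pfof{Lemma \ref{riesz}}
We have $\|ar_1\|^2=\tau(1-\tau)E(\delta a^2)$ and $\|br_2\|^2=E\{\pi(1-\pi)b^2\}$. Under A4, $r_3$ is bounded and $\kappa\le\pi\le1-\kappa$. This gives the upper bound.

On $\{\delta=0\}$ we have $R\xi=-(\pi b+c)$, so $E\{(1-\pi)(\pi b+c)^2\}\le\|R\xi\|^2$. If one of $b$ and $c$ is absent, this bounds the other, and the triangle inequality then bounds $a$. For $S=123$, write
\[
R\xi=\delta h^*\{ea\psi-(c/\pi)(e-\pi)\}+r_2(\pi b+c)/\pi .
\]
The last term has norm at most $C\|R\xi\|$, and therefore so does the first. Since $E(\delta h^{*2}\mid W,Y)\ge1$, A6(a) bounds $\|ea\|$ and $\|c/\pi\|$ by $C\|R\xi\|$. The bound on $\pi b+c$ then bounds $b$. \hfill$\Box$

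\begin{lemma}\label{pilot}
Assume A1, A4 and A5(a). Let $h^\dagger$ be the projection of $h^*$ on $(\ker A)^\perp$ in $\HH$, and let $\tilde u=\tilde h-h^\dagger$. Then $\|\tilde u\|_\HH=o_p(1)$ and $\|\delta\tilde u\|^2=o_p(\omega)$. In Case I, $h^\dagger=h^*$ almost surely and $\omega=o_p(1)$. In Case II, $1/\omega=O_p(1)$.
\end{lemma}

\pfof{Lemma \ref{pilot}}
Since $Ah^\dagger=\mu$, the vector $\zeta=A_1h^\dagger-\mu_1$ has norm $O_p(n^{-1/2})$. The first-order condition for $\tilde h$, in the direction $\tilde u$, reads
\[
\Delta^2:=\|\tilde u\|_\HH^2+\lambda^{-1}\|A_1\tilde u\|_\GG^2=-\lambda^{-1}\langle\zeta,A_1\tilde u\rangle_\GG-\langle h^\dagger,\tilde u\rangle_\HH .
\]
The range of $A^*$ is dense in $(\ker A)^\perp$. Given $\epsilon>0$, choose $d\in\GG$ with $\|h^\dagger-A^*d\|_\HH\le\epsilon$. Then
\[
\Delta^2\le\Delta\big\{\lambda^{-1/2}\|\zeta\|_\GG+\epsilon+\|d\|_\GG(\lambda^{1/2}+\|A_1-A\|_{op})\big\}=\Delta\{\epsilon+o_p(1)\}.
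\]
Hence $\Delta=o_p(1)$. By (F1), applied in the Hilbert--Schmidt norm,
\begin{equation}\label{sq}
\sup_{\|u\|_\HH\le1}|\PP_1(\delta u^2)-E(\delta u^2)|=O_p(n^{-1/2})=o_p(\lambda).
\end{equation}
Therefore $\|\delta\tilde u\|^2\le\omega\Delta^2+o_p(\lambda)=o_p(\omega)$.

Any $u$ for which the denominator in the definition of $\omega$ equals one has $\|u\|_\HH\le1$ and $\|Au\|_\GG\le\lambda^{1/2}+\|A_1-A\|_{op}$. In Case I, (F2) and (\ref{sq}) thus give $\omega=o_p(1)$. In Case II, fix $u\in\ker A$ with $E(\delta u^2)>0$. The ratio at this $u$ converges to $E(\delta u^2)/\|u\|_\HH^2>0$. \hfill$\Box$

\pfof{Theorem \ref{main}}
Fix a coordinate vector $t$. Let $\hat\xi=(\hat a,\hat b,\hat c)$ be the corresponding minimizer of (\ref{Q}), and let $\varphi=t^T\varphi_S$. Terms belonging to restrictions outside $S$ are to be ignored. Uniformly in $\xi$,
\begin{align}
\big|\PP_2(\tilde R\xi)^2-\|\tilde R\xi\|^2\big|&\le o_p(\lambda)\|\xi\|_K^2,\label{u1}\\
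\|\tilde R\xi-R\xi-\delta(\tilde h-h^*)c\|^2&\le o_p(\lambda)\|\xi\|_K^2,\label{u2}\\
|\hat L\xi-L\xi|&\le o_p(1)\big(\|\xi\|_\LL+\lambda^{1/2}\|\xi\|_K\big).\label{u3}
\end{align}
For (\ref{u1}), write $\tilde R\xi=\langle\xi,\Phi\rangle_K$, where $\|\Phi\|_K\le3+\|\tilde h\|_\HH=O_p(1)$. Apply (F1) to $\Phi\otimes\Phi$ given fold 1, and use $n^{-1/2}=o(\lambda)$. For (\ref{u2}), use $\|r_1(\tilde\beta)-r_1\|^2=O_p(n^{-1/2})$ and $\|r_2(\tilde\gamma)-r_2\|^2=O_p(n^{-1})$.

For (\ref{u3}), note that $E\hat f^2=O_p(1/\lambda)$. By (F1), the first block of $\hat L\xi$ differs from its mean given fold 1 by at most $O_p\{(n\lambda)^{-1/2}\}\|a\|_\HH=o_p(\lambda^{1/2})\|a\|_\HH$. That mean is $E(\delta\bar faW)$, where $\bar f$ is the average of $f(\cdot\mid W)$ over $[W^T\tilde\beta-\lambda,W^T\tilde\beta+\lambda]$. By A2 and dominated convergence, $\|\bar f-f_0\|=o_p(1)$. By (F1) and A3, the error in the second block is $O_p(n^{-1/2})\|b\|_\GG$.

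\emph{Step 1: an upper bound for the criterion.} The map $L$ is bounded on $\LL_S$. It is onto, as the choices $a=v^TF^{-1}W$ and $b=w^TS_B^{-1}\dot\pi/\{\pi(1-\pi)\}$ show. By density, it has a linear right inverse $M$ with values in $\HH\times\GG\times\{0\}$. Let $\Xi'$ consist of those $\xi\in\Xi_S(t)$ with $\|\xi\|_K<\infty$ and, in Case II, with $c=0$. It contains $M(t,0)$. We claim that
\begin{equation}\label{up}
Q(\hat\xi)\le\|R\xi\|^2+o_p(1)\quad\text{for each fixed }\xi\in\Xi'.
\end{equation}
By (\ref{u3}), $\hat LM$ tends to the identity. So with probability tending to one, $\xi'=\xi-M(\hat LM)^{-1}(\hat L\xi-L\xi)$ is feasible, and $\|\xi'-\xi\|_K=o_p(1)$. If $c=0$, then (\ref{up}) follows from $Q(\hat\xi)\le Q(\xi')$, (\ref{u1}) and (\ref{u2}).

Otherwise we are in Case I, and we must make the last term of (\ref{Q}) small. Since $c\in\NN$, the vector $G=n^{1/2}A_2^*c$ has mean zero. Its covariance operator has finite trace and does not depend on $n$. Almost surely $G\in(\ker A)^\perp$, because $\ker A$ is separable and its elements vanish almost surely. By Gram--Schmidt, $(\ker A)^\perp$ has an orthonormal basis $(A^*d_l)$ with $d_l\in\GG$. Put $G_l=\langle G,A^*d_l\rangle_\HH$. For fixed $k$, replace the third component of $\xi'$ by
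\[
c'=c-n^{-1/2}\sum_{l\le k}G_ld_l .
\]
This does not affect feasibility, and $\|c'-c\|_\GG=o_p(1)$. Since $A_2^*d_l\to A^*d_l$,
\[
n\|A_2^*c'\|_\HH^2=\Big\|G-\sum_{l\le k}G_lA_2^*d_l\Big\|_\HH^2=\sum_{l>k}G_l^2+o_p(1).
\]
By Lemma \ref{pilot}, both $\omega\|c'\|_\GG^2$ and $\|\delta(\tilde h-h^*)c'\|$ are $o_p(1)$. Thus $Q(\hat\xi)\le\|R\xi\|^2+\sum_{l>k}G_l^2+o_p(1)$. The mean of the sum does not depend on $n$ and tends to zero as $k\to\infty$. This proves (\ref{up}).

\emph{Step 2: bounds for the minimizer.} By (\ref{up}) and $\omega\ge\lambda$,
\begin{equation}\label{tight}
\lambda\|\hat\xi\|_K^2+\omega\|\hat c\|_\GG^2+n\|A_2^*\hat c\|_\HH^2=O_p(1).
\end{equation}
Hence $\|\tilde R\hat\xi\|^2\le Q(\hat\xi)+o_p(1)$ by (\ref{u1}), and $\|A^*\hat c\|_\HH=O_p\{(n\lambda)^{-1/2}\}=o_p(1)$ by (F1). In Case I, Lemma \ref{pilot} gives
\[
\|\delta(\tilde h-h^*)\hat c\|\le\|\delta\tilde u\|\,\|\hat c\|_\GG=o_p(\omega^{1/2})O_p(\omega^{-1/2})=o_p(1).
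\]
In Case II, $\|\hat c\|_\GG=O_p(1)$ and $\|\delta(\tilde h-h^*)\hat c\|\le O_p(1)\|\hat c\|=O_p(1)$. If also $\NN=\{0\}$, then (F2) gives $\|\hat c\|=o_p(1)$. By (\ref{u2}), $\|\tilde R\hat\xi-R\hat\xi\|$ is therefore always $O_p(1)$, and it is $o_p(1)$ under A5(c). Lemma \ref{riesz} gives $\|\hat\xi\|_\LL=O_p(1)$, and then (\ref{u3}) gives $L\hat\xi=(t,0)+o_p(1)$.

\emph{Step 3: the bias.} Let $\bar f$ now be the average of $f(\cdot\mid W)$ between $W^T\beta^*$ and $W^T\tilde\beta$. Again $\|\bar f-f_0\|=o_p(1)$, so Step 2 gives
\begin{align*}
E\{\hat ar_1(\tilde\beta)\}&=E(\delta\bar f\hat aW)^T(\tilde\beta-\beta^*)=t^T(\tilde\beta-\beta^*)+o_p(n^{-1/2}),\\
E\{\hat br_2(\tilde\gamma)\}&=-E(\hat b\dot\pi)^T(\tilde\gamma-\gamma^*)+O_p(\lambda^{-1/2}n^{-1})=o_p(n^{-1/2}),\\
E\{\hat cr_3(\tilde h)\}&=\langle A\tilde u,\hat c\rangle_\GG=\langle\tilde u,A_2^*\hat c\rangle_\HH+\langle(A-A_2)\tilde u,\hat c\rangle_\GG .
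\end{align*}
In the last expression, the first term is $o_p(n^{-1/2})$ by Lemma \ref{pilot} and (\ref{tight}). Since $\tilde u$ is independent of fold 2, (F1) gives
\[
\|(A-A_2)\tilde u\|_\GG=O_p(n^{-1/2})\|\delta\tilde u\|=o_p(n^{-1/2}\omega^{1/2}).
\]
By (\ref{tight}), the second term is then $o_p(n^{-1/2})$ as well. Collecting the coordinates,
\begin{equation}\label{bias}
E\hat\varphi=\tilde\beta-\beta^*+o_p(n^{-1/2}).
\end{equation}
Thus $\tilde\beta-\PP_3\hat\varphi-\beta^*=-(\PP_3-E)\hat\varphi+o_p(n^{-1/2})$. Since $\|\hat\varphi\|=O_p(1)$ and $\hat\varphi$ is independent of fold 3, this is $O_p(n^{-1/2})$. The argument did not need A5(b,c), so the last assertion of the theorem is proved.

\emph{Step 4: convergence of the influence function.} Under A5(b,c), $\Xi'$ is dense in $\Xi_S(t)$. To see this, approximate $(a,b,c)$ from $\HH\times\GG\times(\NN\cap\GG)$ and restore the value of $L\xi$ by means of $M$. By (\ref{bound}), (\ref{up}) and Step 2,
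\[
\|R\hat\xi\|^2\le\|\varphi\|^2+o_p(1).
\]
Consider any nonrandom sequence $\xi_k$, bounded in $\LL_S$, with $c_k\in\GG$, $L\xi_k\to(t,0)$ and $A^*c_k\to0$. A weak limit point $\xi$ has $L\xi=(t,0)$ and $E(\delta uc)=0$ for all $u\in\HH$, so it lies in $\Xi_S(t)$. The bounded linear functional $\xi\mapsto E(\varphi R\xi)$ equals $\|\varphi\|^2$ on $\Xi_S(t)$, because there $R\xi-\varphi\in\KK_S$. Hence $E(\varphi R\xi_k)\to\|\varphi\|^2$. As this holds for every such sequence, Step 2 implies $E(\varphi R\hat\xi)=\|\varphi\|^2+o_p(1)$. Expanding the square gives $\|R\hat\xi-\varphi\|=o_p(1)$, and so $\|\hat\varphi-\varphi_S\|=o_p(1)$.

Given folds 1 and 2, the Chebyshev and Markov inequalities now yield
\begin{equation}\label{last}
(\PP_3-E)(\hat\varphi-\varphi_S)=o_p(n^{-1/2}),\qquad \PP_3|\hat\varphi-\varphi_S|^2=o_p(1).
\end{equation}
Combining this with (\ref{bias}) and averaging over the rotations proves (\ref{lin}) and the consistency of $\hat\Sigma_S$. \hfill$\Box$

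\pfof{Theorem \ref{eff}}
By A4, we may give $\LL_S$ the ordinary $L_2$ inner product. The adjoint of $R_\theta$ is then
\[
R_\theta^*s=\big(E\{sr_1(\beta)\mid W\},\ E\{sr_2(\gamma)\mid V\},\ E\{sr_3(h)\mid V\}\big),
\]
without the middle entry if $S=13$.

\emph{Step 1: a right inverse.} We construct a linear map $J:\LL_S\to L_2(O)$ such that $R^*J$ is the identity and $J$ is bounded in both the $L_2$ and the $L_\infty$ norms. For $S=13$, direct substitution shows that we may take
\[
J(a,c)=s_1+(1-\delta)\frac{E(s_1r_3\mid V)-c}{1-\pi},\qquad s_1=\frac{ar_1}{e\tau(1-\tau)} .
\]
For $S=123$, the operator $\Omega=R^*R$ is invertible by Lemma \ref{riesz}. Take $J=R\Omega^{-1}$. To bound it in $L_\infty$, let $\|\zeta\|_\infty\le1$ and $(a,b,c)=\Omega^{-1}\zeta$. The operator $\Omega^{-1}$ commutes with multiplication by indicators of events determined by $Z$. Its $L_2$ bound therefore gives $E(a^2+b^2+c^2\mid Z)\le C$. By A6(b), $E(|b|+|c|\mid W)\le C$ and $E(|a|\mid V)\le C$. With $r=(r_2,r_3)^T$, the equation $\Omega(a,b,c)=\zeta$ reads
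\begin{align*}
e\tau(1-\tau)a&=\zeta_1-E\{r_1(br_2+cr_3)\mid W\},\\
E(rr^T\mid V)(b,c)^T&=(\zeta_2,\zeta_3)^T-E(ar_1r\mid V).
\end{align*}
Both right sides are bounded by $C$. Lemma \ref{riesz} with $a=0$ shows that the eigenvalues of $E(rr^T\mid V)$ are almost surely at least $1/C$. Hence $a$, $b$ and $c$ are bounded by a constant.

\emph{Step 2: submodels.} Fix vectors $v,w$ and bounded functions $u(W)$ and $s_0(O)$. Put $\theta_\epsilon=(\beta^*+\epsilon v,\gamma^*+\epsilon w,h_\epsilon)$ with $h_\epsilon=h^*+\epsilon u$, and write $R_\epsilon=R_{\theta_\epsilon}$. By A2, and by A6(b) if $S=123$, the operator $R_\epsilon^*-R^*$ has norm $O(\epsilon)$ on $L_\infty$. For small $\epsilon$, $R_\epsilon^*J$ thus has an inverse on $L_\infty$ within $O(\epsilon)$ of the identity. Define
\[
g_\epsilon=1+\epsilon s_0-J(R_\epsilon^*J)^{-1}R_\epsilon^*(1+\epsilon s_0).
\]
Then $R_\epsilon^*g_\epsilon=0$ exactly, and $\|g_\epsilon-1\|_\infty=O(\epsilon)$ because $R^*1=0$. Let $P_\epsilon$ have density $g_\epsilon/Eg_\epsilon$ with respect to the true law of $O$.

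To see that $P_\epsilon\in\mathcal P_S$, give $(X,V)$ the measure $h_\epsilon\,P_\epsilon(\delta=1,dx,dy,dz)$. By the restriction on $r_3$, its $V$-marginal is that of $P_\epsilon$, so it is a probability measure. By the restriction on $r_1$, it satisfies (\ref{model}) with coefficient $\beta^*+\epsilon v$. Given $(X,V)$, let $\delta=1$ with probability $1/h_\epsilon$, which lies in $(0,1)$ for small $\epsilon$ by A4. Then (\ref{miss}) holds. The resulting law of $O$ agrees with $P_\epsilon$ on $\{\delta=1\}$ and has the same $V$-marginal, so it equals $P_\epsilon$. If $S=123$, the restriction on $r_2$ gives (\ref{pimodel}).

By dominated convergence, $R_\epsilon^*1=\epsilon D+o(\epsilon)$ in $L_2$, where
\[
D=D(v,w,u)=\big(ef_0W^Tv,\ -\dot\pi^Tw,\ E(\delta u\mid V)\big).
\]
Hence $(g_\epsilon-1)/\epsilon\to s:=s_0-J(R^*s_0+D)$ in $L_2$, and $P_\epsilon$ is a submodel with score $s-Es$. These scores form a linear space.

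\emph{Step 3: the bound.} We have $R^*s=-D$, so $E(sR\xi)=-t^Tv$ for $\xi\in\Xi_S(t)$. Thus $v=-E(s\varphi_S)$, which says that $-\varphi_S$ is a gradient of $\beta$ along these submodels.

The orthogonal complement of the range of $D$ is $\Xi_S(0)$. Since $\varphi=t^T\varphi_S$ is orthogonal to $\KK_S$, the vector $R^*\varphi$ lies in the closure of that range. Letting $s_0\to\varphi$ and $D\to-R^*\varphi$ in $L_2$ gives $s-Es\to\varphi$. So $-\varphi_S$ is the canonical gradient. The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that, for a linear tangent set, the limit law of a regular estimator has as a convolution factor the centred normal law with the variance of the canonical gradient. This proves (i).

\emph{Step 4: regularity.} Assume A5(b,c), which hold trivially if $\NN=\{0\}$. Take an arbitrary submodel, with score $s$, parameters $\theta_\epsilon$ and $v=d\beta_\epsilon/d\epsilon$ at zero. Let $\xi\in\Xi_S(t)$ be bounded. The functions $G_\epsilon=R_{\theta_\epsilon}\xi$ are uniformly bounded and have mean zero under $P_\epsilon$. Differentiability in quadratic mean therefore gives $-EG_\epsilon=\epsilon E(sG_\epsilon)+o(\epsilon)$. Also $EG_\epsilon=\epsilon t^Tv+o(\epsilon)$, since $c\in\NN$ implies $E\{cr_3(h)\}=0$ for every bounded $h$.

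We check that $E(sG_\epsilon)\to E(sR\xi)$. This is clear if $c=0$. Otherwise the second alternative of A5(c) holds. As $P_\epsilon$ converges in total variation, every weak $L_2$ limit point $h$ of $h_\epsilon$ is bounded and satisfies $E(\delta h-1\mid V)=0$, so $h=h^*$. Thus $h_\epsilon\to h^*$ weakly, which suffices.

It follows that $t^Tv=-E(sR\xi)$. Bounded instruments are dense in $\Xi_S(t)$, as in Step 4 of the preceding proof, so $v=-E(s\varphi_S)$. By Le Cam's third lemma, any estimator with the expansion (\ref{lin}) is regular. This proves (ii). If $\NN=\{0\}$, then $\KK_{13}=\KK_1$ and $\KK_{123}=\KK_{12}$, and (iii) follows from Theorem \ref{main} with $S=1$ and $S=12$. \hfill$\Box$

\pfof{Corollary \ref{order}}
Each coordinate of $U$ has the form $br_2$ with $E(b\dot\pi)=0$, so it lies in $\KK_{12}$. The spaces $\KK_S$ increase with $S$. Projecting on a larger space cannot increase the residual variance. \hfill$\Box$

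\pfof{Corollary \ref{el}}
Let $g=\varphi_C-\varphi_S$ and $B=\Sigma_C-\Sigma_S=E(gg^T)=E(\varphi_Cg^T)$. Write $\PP$ for the average over the whole sample. As in (\ref{u3}), $\hat F\to F$ in probability. Hence (\ref{bias}) and (\ref{last}) also hold for $\hat F^{-1}Wr_1(\tilde\beta)$, with limit $\varphi_C$. Subtracting gives $\PP\hat g=\PP g+o_p(n^{-1/2})$ and $\PP|\hat g-g|^2=o_p(1)$, whence $\max_i|\hat g_i|=o_p(n^{1/2})$. Uniformly over bounded $\ell$,
\[
\sum_i\log(1+n^{-1/2}\ell^T\hat g_i)=n^{1/2}\ell^T\PP g-\tfrac12\ell^TB\ell+o_p(1).
\]
By concavity, the Lagrange multiplier exists with probability tending to one and equals $\hat\ell=B^{-1}\PP g+o_p(n^{-1/2})$. The weights $n\hat p_i=1/(1+\hat\ell^T\hat g_i)$ tend to one uniformly in $i$, and
\[
\sum_i\hat p_i\varphi_C(O_i)=\PP\varphi_C-B\hat\ell+o_p(n^{-1/2})=\PP\varphi_S+o_p(n^{-1/2}).
\]
We finish as Yuan and Dong (2017) do. Put $\varepsilon_i=Y_i-W_i^T\beta^*$. By the identity of Knight (1998), $n$ times the change in the criterion from $\beta^*$ to $\beta^*+n^{-1/2}v$ is
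\[
n^{1/2}v^TF\sum_i\hat p_i\varphi_C(O_i)+\sum_in\hat p_i\delta_i\int_0^{n^{-1/2}W_i^Tv}\{I(\varepsilon_i\le y)-I(\varepsilon_i\le0)\}\,dy .
\]
Without the weights, the second sum has mean tending to $v^TFv/2$ and variance tending to zero. Its terms are nonnegative, so the weights do not change this limit. Convexity in $v$ gives the result. \hfill$\Box$

\pfof{Proposition \ref{prim}}
In (i) and (ii), $E(u\mid V)=0$ means that $\sum_xP(X=x\mid z)u(x,z)f(\cdot\mid x,z)=0$, so linear independence gives A5(c). In (i), $L_2(W)$ is finite dimensional, which gives A5(a). Also $\NN$ has finite codimension, so the dense subspace $\GG$ meets it densely.

For A5(b) in (ii), use compactness to choose a finite vector $\phi(y)$ of smooth, compactly supported functions such that the matrix $B(z)$ with rows $\int\phi(y)^Tf(y\mid x,z)\,dy$ has full row rank on a neighbourhood of the support of $Z$. Let $\chi$ be a smooth cutoff that is compactly supported in this neighbourhood and equals one on the support. Given $c\in\NN$, take a smooth, compactly supported $c_0$ close to $c$ in $L_2$. Let $d(z)$ have entries $\int c_0(y,z)f(y\mid x,z)\,dy$. Then
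\[
c_1=c_0-\chi\,\phi^TB^T(BB^T)^{-1}d
\]
belongs to $\NN\cap\GG$, and $\|c_1-c_0\|\le C\|E(c_0\mid W)\|\le C\|c_0-c\|$.

For (iii), fix $Z=z$. By the lower bound on the density, it suffices to prove the inequality under the product of the marginals. Put $\Delta=\|a\psi+c(e-\pi)\|$, and write $a=\alpha_0+\alpha_1e+a_\perp$ with $a_\perp$ orthogonal to $1$ and $e$. On $H=\{Y>q(z)\}$, which has probability at least $\kappa$, we have $\psi=-\tau$ and
\[
a\psi+c(e-\pi)=-(\tau\alpha_0+c\pi)+(c-\tau\alpha_1)e-\tau a_\perp .
\]
Integrate the square over $X$ first and use $\mathrm{Var}(e\mid z)\ge\kappa$. This bounds $\|a_\perp\|$, $\|I_H(\tau\alpha_0+c\pi)\|$ and $\|I_H(c-\tau\alpha_1)\|$ by $C\Delta$. Hence $\|I_H(\alpha_0+\alpha_1\pi)\|\le C\Delta$, so $|\alpha_0|+|\alpha_1|\le C\Delta$ and $\|a\|\le C\Delta$. Finally, $\kappa^{1/2}\|c\|\le\|c(e-\pi)\|\le C\Delta$. The constants do not depend on $z$. \hfill$\Box$

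\pfof{Theorem \ref{strict}}
Let $(S,S')$ be $(1,13)$ or $(12,123)$. Suppose that $t^T\Sigma_St=t^T\Sigma_{S'}t$. We show that $t=0$. Since $\KK_S\subset\KK_{S'}$, the function $\varphi=t^T\varphi_S$ is orthogonal to $\KK_{S'}$, and in particular to $cr_3$ for all $c\in\NN$. So $k(V)=E(\varphi r_3\mid V)$ lies in $\NN^\perp$, which is the closure of $\{E(u\mid V):u\in L_2(W)\}$.

Put $p_x(y,z)=P(X=x\mid Y=y,Z=z)$. An $L_2$-convergent sequence has a subsequence that converges in the conditional $L_2$ norm for almost every $z$, and finite-dimensional spaces are closed. Hence, for almost every $z$, $k(\cdot,z)$ is a linear combination of the $p_x(\cdot,z)$. Fix $x$ with $P(X=x\mid z)>0$. Near $q_x(z)$, the density of $Y$ given $z$ is positive and all the $p_{x'}(\cdot,z)$ are continuous. Thus $k(\cdot,z)$ agrees there almost everywhere with a continuous function.

By Lemma \ref{riesz}, $\varphi=ar_1+br_2$ for some $(a,b,0)\in\Xi_S(t)$. If $S=1$, then
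\[
k=E\{a\psi(1-e)\mid V\}.
\]
If $S=12$, then $\varphi$ is orthogonal to $b'r_2$ whenever $E(b'\dot\pi)=0$, so $E(\varphi r_2\mid V)=w^T\dot\pi$ for some $w$. Using $r_3=\delta(h^*-1/\pi)+r_2/\pi$ and $E\{\delta(h^*-1/\pi)\mid V\}=0$, we get
\[
k=E\{a\psi(1-e/\pi)\mid V\}+w^T\dot\pi/\pi .
\]
In both cases the conditional expectation is a finite sum over the values of $X$. The points $q_{x'}(z)$ are distinct, so only the term for $x$ jumps at $y=q_x(z)$. Its jump is $-p_xa(1-e)$ in the first case and $-p_xa(1-e/\pi)$ in the second. Here $p_x>0$ by A2, and the last factor is nonzero by hypothesis. As $k$ has no jump, $a=0$ almost surely, and $t=E(\delta f_0aW)=0$. The remaining inequalities follow from (\ref{bound}) and Corollary \ref{order}. \hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ai C, Chen X. 2012. The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. Journal of Econometrics, 170: 442--457.

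Bartlett J W, Carpenter J R, Tilling K, Vansteelandt S. 2014. Improving upon the efficiency of complete case analysis when covariates are MNAR. Biostatistics, 15: 719--730.

Bennett A, Kallus N. 2023. The variational method of moments. Journal of the Royal Statistical Society B, 85: 810--841.

Bennett A, Kallus N, Mao X, Newey W, Syrgkanis V, Uehara M. 2022. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Breunig C, Haan P. 2021. Nonparametric regression with selectively missing covariates. Journal of Econometrics, 223: 28--52.

Che M, Han P, Lawless J F. 2020. Improving estimation efficiency for regression with MNAR covariates. Biometrics, 76: 270--280.

Chen X, Santos A. 2018. Overidentification in regular models. Econometrica, 86: 1771--1817.

d'Haultf{\oe}uille X. 2010. A new instrumental method for dealing with endogenous selection. Journal of Econometrics, 154: 1--15.

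Hall P, Titterington D M. 1985. The use of uncategorized data to improve the performance of a nonparametric estimator of a mixture density. Journal of the Royal Statistical Society B, 47: 155--163.

Hirshberg D A, Wager S. 2021. Augmented minimax linear estimation. Annals of Statistics, 49: 3206--3227.

Horowitz J L. 2014. Adaptive nonparametric instrumental variables estimation: empirical choice of the regularization parameter. Journal of Econometrics, 180: 158--173.

Hristache M, Patilea V. 2011. Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.

Knight K. 1998. Limiting distributions for $L_1$ regression estimators under general conditions. Annals of Statistics, 26: 755--770.

Koenker R. 2005. Quantile Regression. Cambridge University Press.

Koenker R, Bassett G. 1978. Regression quantiles. Econometrica, 46: 33--50.

Little R J, Zhang N. 2011. Subsample ignorable likelihood for regression analysis with missing data. Journal of the Royal Statistical Society C, 60: 591--605.

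Liu T, Yuan X. 2016. Weighted quantile regression with missing covariates using empirical likelihood. Statistics, 50: 89--113.

Newey W K, Powell J L. 1990. Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. Econometric Theory, 6: 295--317.

Newey W K, Robins J M. 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Qin J. 1999. Empirical likelihood ratio based confidence intervals for mixture proportions. Annals of Statistics, 27: 1368--1384.

Sherwood B, Wang L, Zhou X H. 2013. Weighted quantile regression for analyzing health care cost data with missing covariates. Statistics in Medicine, 32: 4967--4979.

Tian Q, Zhang X, Zhao J. 2023. ELSA: efficient label shift adaptation through the lens of semiparametric models. arXiv:2305.19123.

van der Vaart A W. 1998. Asymptotic Statistics. Cambridge University Press.

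Xie Y, Zhang B. 2017. Empirical likelihood in nonignorable covariate-missing data problems. International Journal of Biostatistics, 13: 20160053.

Yuan X, Dong X. 2017. Weighted empirical likelihood for quantile regression with nonignorable missing covariates. arXiv:1703.01866.

\endgroup
\end{document}
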